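# No Borel Criterion for Second Order Gauss-Newton Convergence in the $L_1$ and Maximum Norms

Claude

*Autonomous unpublished manuscript*

**Summary:** Jittorntrum and Osborne characterised second order convergence of the generalised Gauss-Newton algorithm in polyhedral norms, assuming that certain matrices have bounded inverses. We show that without this assumption no Borel condition is necessary and sufficient, even for cubic polynomials in a fixed number of variables and the $L_1$ or maximum norm. The property concerned is that every sequence started near the solution is eventually second order convergent, the onset being allowed to depend on the sequence. It is complete coanalytic, and for rational coefficients it is $\Pi^1_1$-complete, hence undecidable. In our examples the Jacobian has full rank, the objective grows quadratically, and every nearby sequence converges. With polynomials of higher degree, no Borel condition separates order 2 from order at most $1+\varepsilon$.

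*Subject Classifications:* AMS: 65D15, 65K05, 03E15, 03D35.

## 1. Introduction

Let $\mathbf f:R^p\to R^n$ be smooth, $p<n$, and let $\|\cdot\|$ be a norm on $R^n$. We study the problem

$$\min_{\mathbf x}\|\mathbf f(\mathbf x)\|, \tag{1.1}$$

with coordinates chosen so that the solution is $0$. The *linear subproblem* (LSP) at $\mathbf y$ is

$$\min_{\mathbf x}\|\mathbf r(\mathbf x,\mathbf y)\|,\qquad \mathbf r(\mathbf x,\mathbf y)=\mathbf f(\mathbf y)+\nabla\mathbf f(\mathbf y)(\mathbf x-\mathbf y), \tag{1.2}$$

and $X(\mathbf y)$ denotes its solution set. A *Gauss-Newton sequence* satisfies $\mathbf x_{k+1}\in X(\mathbf x_k)$, and stops if it reaches $0$. We write $|\mathbf x|$ for the sum of the absolute values of the components of $\mathbf x$.

Following [9, (3.4)], a sequence converging to $0$ is *second order convergent* if there are $C$ and $k_0$ such that

$$|\mathbf x|\le C|\mathbf x_k|^2\quad\text{for all }\mathbf x\in X(\mathbf x_k),\ k\ge k_0. \tag{1.3}$$

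Sequences which stop are included. The problem is *locally second order* if every Gauss-Newton sequence started in some neighbourhood of $0$ is second order convergent. We also use the $R$-order [14] of an infinite sequence, which is $\liminf_k(\log(1/|\mathbf x_k|))^{1/k}$.

The multiplier condition [1] and strong uniqueness [6] each imply that the problem is locally second order. Related sufficient conditions were later obtained for convex composite problems [5, 18]. Jittorntrum and Osborne [9] showed that strong uniqueness is not necessary. Their Theorem 3.1 treats polyhedral norms and assumes that the matrices determining the optimal vertices of the LSP have uniformly bounded inverses. It states that (1.3) is then equivalent to

$$\partial\|\mathbf r(\mathbf x,\mathbf y)\|\subseteq\partial\|\mathbf f(0)\|\quad\text{for all }\mathbf x\in X(\mathbf y) \tag{1.4}$$

at the iterates $\mathbf y\ne0$ near $0$. They give an example in which (1.4) is insufficient because a matrix becomes singular, and they end by asking for the weakest conditions for second order convergence in general norms.

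We show that, with the hypothesis on inverses removed, the question has no answer of the usual kind even for the two most familiar polyhedral norms. Identify a polynomial problem with its vector of coefficients. Conditions on ranks, multipliers, growth, or derivatives of any order define semialgebraic sets of coefficients or countable combinations of these, and so define Borel sets. The locally second order problems do not form a Borel set.

A set is *coanalytic* if its complement is a projection of a Borel set. It is *complete* if, in addition, every coanalytic subset of $\{0,1\}^{\mathbb N}$ is a continuous preimage of it. Such a set is not Borel [10]. The corresponding notion for sets of integers is $\Pi^1_1$-completeness. A $\Pi^1_1$-complete set is not arithmetical, so neither it nor its complement is recursively enumerable [15]. Let $\mathcal C$ be the middle third Cantor set.

**Theorem 1.1.** *Let the norm be the $L_1$ norm or the maximum norm, and let $m\ge1$ be an integer. There are $p<n$, a neighbourhood $U$ of $0\in R^p$, and polynomial maps $\mathbf f^0,\mathbf f^1:R^p\to R^n$ of degree at most $2m+1$ with rational coefficients, such that the problems $\mathbf f_c=\mathbf f^0+c\,\mathbf f^1$, $c\in\mathcal C$, have the following properties.*

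(i) *The origin is the unique global minimizer, $\operatorname{rank}\nabla\mathbf f_c(0)=p$, and $\|\mathbf f_c(\mathbf x)\|\ge\|\mathbf f_c(0)\|+\frac12\mathbf x^T\mathbf x$ on $U$. The inclusion (1.4) holds for all $\mathbf y\in U\setminus\{0\}$. Every step from such a point stays in $U$ and at least halves the error, measured in a fixed norm.*

(ii) *For each $c$ exactly one of the following holds.*

- (A) *Every Gauss-Newton sequence started in $U$ is second order convergent.*
- (B) *Every neighbourhood of $0$ contains the starting point of an infinite sequence, with a unique LSP solution at each step, such that*

$$R\text{-order}\le 2^{5/(4m+2)},\qquad \limsup_k|\mathbf x_{k+1}|/|\mathbf x_k|\ge\tfrac14. \tag{1.5}$$

(iii) *The set of $c$ satisfying (A) is complete coanalytic. The set of integers $\nu\ge0$ for which $c=1-3^{-\nu}$ satisfies (A) is $\Pi^1_1$-complete.*

(iv) *From any Turing machine one can compute a rational $c\in\mathcal C$ as follows. If the machine halts, (A) holds. If it does not, the starting points in (B) have positive measure in every neighbourhood of $0$.*

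**Corollary.** *For cubic problems of a suitable fixed size in either norm, every Borel condition sufficient for being locally second order fails for uncountably many locally second order problems. Every Borel necessary condition holds for uncountably many problems which are not locally second order.*

*Proof.* Take $m=1$. Otherwise the set in (iii) would differ from a Borel set by a countable set, and so would be Borel. ∎

By (1.5), the same conclusion holds for $Q$-superlinear convergence. For any $\rho\in(1,2]$ it also holds for convergence of $R$-order at least $\rho$, if $m$ is large enough. Theorem 4.1 shows that the complexity in (iii) is the largest possible. It also shows that the stronger property of a single quadratic estimate on a whole neighbourhood is decidable.

Undecidability is known for other questions about iterations. These include membership of the set of good starting points for Newton's method, in a real number model [4], and global stability of piecewise affine and saturated linear systems [2, 3]. A recent result treats homogeneous polynomial vector fields [16]. Those results concern whether convergence occurs. Here convergence is guaranteed and only its local order is in question.

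We borrow the simulation of machines by piecewise affine maps from [11, 13], and the link between recurring computations and infinite paths in trees from [8]. The new step is to carry out such a simulation exactly inside a convergent Gauss-Newton iteration, and to make it control the order.

## 2. Problems with Two Kinds of Step

In this section we associate a problem (1.1) with a given piecewise linear map $F$. We then

(i) reduce its LSP to a problem in one variable,

(ii) solve that problem, and

(iii) show that the remaining variables follow an orbit of $F$.

We write $t^+=\max(t,0)$, applied componentwise to vectors. The sum of the components of $\mathbf a$ is $\Sigma\mathbf a$, and $\mathbf 1$ is a vector of ones. The mechanism is visible in one variable.

*Example 2.1.* Linearize the three polynomials in

$$\alpha s^3+(-s-s^2)^++(s^2)^+$$

at a small $s>0$. The last two terms then vanish exactly on the interval $[s^2/(1+2s),\,s/2]$. The minimizer is the left end point if $\alpha>0$ and the right end point if $\alpha<0$. Thus a very small term chooses between a second order step and a halving step. We shall let a computation make this choice.

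Let $F=P-Q:R^d\to R^d$, where each component of $R=(P,Q)$ is a maximum of finitely many linear forms and, for some integer $K\ge1$,

$$|\xi|\le R_i(\xi)\le K|\xi|,\qquad i=1,\dots,2d. \tag{2.1}$$

The last coordinate of $\xi\in R^d$ is denoted by $\varphi(\xi)$. For $\mathbf u=(\mathbf u^1,\mathbf u^2)\in R^{2d}$ put $\bar{\mathbf u}=\mathbf u^1-\mathbf u^2$. Then $\overline{R(\xi)}=F(\xi)$ and $\bar{\mathbf 1}=0$.

Put $N=2m$. The variables of the problem are

$$\mathbf x=(s,\mathbf w),\qquad \mathbf w=(\mathbf u,\mathbf v,\mathbf z)\in R^{2d}\times R^{2d}\times R^N .$$

The symbol $z_0$ stands for the linear form $\varphi(\bar{\mathbf u}+\bar{\mathbf v})$. Define

$$\Psi(\mathbf w)=\kappa\Big(\big(R(\bar{\mathbf v})-2K(\Sigma\mathbf u)\mathbf 1\big)^+,\ \big(R(\bar{\mathbf u})-2K(\Sigma\mathbf v)\mathbf 1\big)^+,\ (z_0,\dots,z_{N-1})\Big). \tag{2.2}$$

The rational number $\kappa\in(0,1)$ is taken so small that $\Psi$ has Lipschitz constant at most $\frac12$ for $|\cdot|$. Let $\mathcal I$ index the components of $\mathbf u$ and $\mathbf v$. For $i\in\mathcal I$, the component $\Psi_i$ is the maximum of a finite family $\mathcal L_i$ of linear forms.

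Next let

$$G(\mathbf x)=\beta\sum_{i=1}^p(x_i+\Sigma\mathbf x)^{2m+1},\qquad g(\mathbf x)=(2m+1)\beta\sum_{i=1}^p(x_i+\Sigma\mathbf x)^{2m}.$$

The rational number $\beta>0$ is taken so small that $|G|\le\frac12\mathbf x^T\mathbf x$ when $\mathbf x^T\mathbf x\le4$. Differentiation gives

$$g\le\partial G/\partial x_i\le2g,\qquad i=1,\dots,p. \tag{2.3}$$

Since $I+\mathbf 1\mathbf 1^T$ is nonsingular, $g(\mathbf x)$ lies between two positive multiples of $|\mathbf x|^{2m}$. Set

$$\begin{aligned}\Phi(\mathbf x)={}&G(\mathbf x)+(-s-s^2)^++(s^2)^++(\mathbf w^T\mathbf w)^+\\&+\sum_{i\in\mathcal I}\sum_{\ell\in\mathcal L_i}(-w_i-s\,\ell(\mathbf w))^++\sum_{j=1}^N|z_j+\kappa sz_{j-1}|+|sz_N|.\end{aligned} \tag{2.4}$$

Using $|t|=t^++(-t)^+$, write this as $\Phi=G+\sum_jh_j^+$. Each $h_j$ is a polynomial of degree at most two which vanishes at $0$. The problem for the $L_1$ norm is

$$\mathbf f=\Big(1+G+\tfrac12\sum_jh_j,\ \tfrac12h_1,\ \tfrac12h_2,\ \dots\Big). \tag{2.5}$$

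For the maximum norm we compose (2.5) with the linear map whose components are all the sums $f_1\pm f_2\pm\dots\pm f_n$. This map is an isometry from the $L_1$ norm to the maximum norm. It changes neither the objective nor the sets $X(\mathbf y)$.

We have $\|\mathbf f\|\ge1+\Phi\ge1+\frac12\mathbf x^T\mathbf x$ when $\mathbf x^T\mathbf x\le4$, and $\|\mathbf f\|\ge\frac12\mathbf x^T\mathbf x>2$ otherwise. As $\|\mathbf f(0)\|=1$, the origin is the unique global minimizer and the growth is at least quadratic. Each coordinate occurs, up to sign, as the linear part of some $h_j$, so $\nabla\mathbf f(0)$ has rank $p$.

Let $\Phi_{\mathbf y}$ be obtained by linearizing $G$ and every $h_j$ at $\mathbf y$. Then $\|\mathbf r(\mathbf x,\mathbf y)\|\ge1+\Phi_{\mathbf y}(\mathbf x)$, with equality when $\mathbf x$ and $\mathbf y$ are both small. We shall see that, for small $\mathbf y\ne0$, minimizers of $\Phi_{\mathbf y}$ exist and are all $O(|\mathbf y|)$. They therefore form the set $X(\mathbf y)$.

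Write $\mathbf y=(s,\mathbf w)$ and $\mathbf x=(s-\delta,\mathbf w')$. Omit for the moment the term arising from $(\mathbf w^T\mathbf w)^+$. Up to a constant, the rest of $\Phi_{\mathbf y}(\mathbf x)$ is

$$\begin{aligned}&-G_s\delta+G_{\mathbf w}\cdot\mathbf w'+\big((1+2s)\delta-s-s^2\big)^++(s^2-2s\delta)^+\\&+\sum_{i\in\mathcal I}\sum_{\ell\in\mathcal L_i}\big(\ell(\delta\mathbf w-s\mathbf w')-w_i'\big)^++\sum_{j=1}^N\big|z_j'-\kappa(\delta z_{j-1}-sz'_{j-1})\big|+|\delta z_N-sz_N'|,\end{aligned} \tag{2.6}$$

where the derivatives $G_s,G_{\mathbf w}$ are evaluated at $\mathbf y$.

For $|s|\le\frac12$ the contraction principle gives a unique solution $\hat{\mathbf w}(\delta)$ of

$$\hat{\mathbf w}=\Psi(\delta\mathbf w-s\hat{\mathbf w}). \tag{2.7}$$

It is positively homogeneous in $\delta\mathbf w$, and $|\hat{\mathbf w}(\delta)|\le\frac23|\delta||\mathbf w|$.

**Lemma 2.1.** *If $\mathbf y\neq0$ is small enough then, for every real $\delta$, the unique minimizer of (2.6) over $\mathbf w'$ is $\hat{\mathbf w}(\delta)$.*

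*Proof.* Put $\mathbf e=\mathbf w'-\Psi(\delta\mathbf w-s\mathbf w')$ and $\Delta=\mathbf w'-\hat{\mathbf w}$. The Lipschitz bound gives $|\Delta-\mathbf e|\le\frac12|s||\Delta|$. Hence

$$|\Delta|\le2|\mathbf e|,\qquad|\Delta-\mathbf e|\le|s||\mathbf e|.$$

We estimate the change in (2.6) when $\hat{\mathbf w}$ is replaced by $\mathbf w'$. Write $g=g(\mathbf y)$, and let $S=\sum_{i\notin\mathcal I}|e_i|$.

By (2.3), the linear term changes by at least $G_{\mathbf w}\cdot\mathbf e-2g|s||\mathbf e|$. The two sums vanish at $\hat{\mathbf w}$, and at $\mathbf w'$ their total is at least $\sum_{i\in\mathcal I}(-e_i)^++S$.

The differences $z_j'-\hat z_j$ satisfy

$$z_j'-\hat z_j=e_{z_j}-\kappa s(z'_{j-1}-\hat z_{j-1}),\qquad |z_0'-\hat z_0|\le|\Delta|,$$

so $|z_N'-\hat z_N|\le S+2|s|^N|\mathbf e|$. The last term of (2.6) therefore falls by at most $|s|S+2|s|^{N+1}|\mathbf e|$.

For small $\mathbf y$ we have $1-2g-|s|\ge g$. Adding the estimates and using (2.3) again, the total change is at least

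$$\big(g-2g|s|-2|s|^{N+1}\big)|\mathbf e|.$$

The bracket is positive for small $\mathbf y\ne0$, because $N=2m$. Finally, $\mathbf e=0$ only when $\mathbf w'=\hat{\mathbf w}$. ∎

Define

$$\omega=\hat{\mathbf w}(1),\qquad \sigma=|z_N-s\hat z_N(1)|,\qquad \Lambda=\sigma-G_s+G_{\mathbf w}\cdot\omega,\qquad \delta^*=\frac{s+s^2}{1+2s}.$$

For small $\mathbf y\neq0$, (2.3) gives

$$\sigma-3g\le\Lambda<\sigma\le(1+|s|)|\mathbf w|. \tag{2.8}$$

We call a step *fast* if $\delta=\delta^*$, so that the new value of $s$ is $s^2/(1+2s)$. We call it *slow* if $s>0$ and $\delta=s/2$.

**Theorem 2.1.** *Let $U=\{\max(|s|,2|\mathbf w|)<\rho_0\}$ with $\rho_0$ small, and let $\mathbf y\in U\setminus\{0\}$. Every point of $X(\mathbf y)$ has the form $(s-\delta,\hat{\mathbf w}(\delta))$, and the following hold.*

(i) *If $s\le0$, the step is unique and fast.*

(ii) *If $s>0$, then $0\le\delta\le\delta^*$, and $\delta\ge s/2$ when $\Lambda<2s$. The step is unique and fast if $\Lambda<0$. It is unique and slow if $0<\Lambda<2s$.*

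(iii) *The step at least halves $\max(|s|,2|\mathbf w|)$, and (1.4) holds.*

*Proof.* Substitute $\mathbf w'=\hat{\mathbf w}(\delta)$ in (2.6). This leaves

$$\chi(\delta)+\big((1+2s)\delta-s-s^2\big)^++(s^2-2s\delta)^+, \tag{2.9}$$

where $\chi(\delta)=-G_s\delta+G_{\mathbf w}\cdot\hat{\mathbf w}(\delta)+|\delta z_N-s\hat z_N(\delta)|$.

The function $\chi$ is linear on each half line, with slopes $O(|\mathbf y|)$. For $\delta\ge0$ it equals $\Lambda\delta$. For $\delta<0$ it is at least $|\delta|(g-2g|\mathbf w|)>0$, so it is strictly decreasing there. To the right of $\delta^*$, the function (2.9) has slope $1+O(|\mathbf y|)>0$.

If $s\le0$ then $\delta^*\le s/2\le0$. The last two terms of (2.9) vanish for $\delta\le\delta^*$, and so $\delta^*$ is the unique minimizer.

If $s>0$ then $s/2<\delta^*<s$. The slope of (2.9) is negative for $\delta<0$, equals $\Lambda-2s$ on $(0,s/2)$, and equals $\Lambda$ on $(s/2,\delta^*)$. This gives the assertions about $\delta$.

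In all cases $|\delta|\le2|s|$, so $|\mathbf w'|\le2|s||\mathbf w|$. The omitted term is $(2\mathbf w^T\mathbf w'-\mathbf w^T\mathbf w)^+$. It is nonnegative, and for small $s$ it vanishes at every minimizer just found. Restoring it leaves the set of minimizers unchanged. This proves (i) and (ii).

For (iii), note first that $2|\mathbf w'|\le|\mathbf w|$. If $s\le0$ then $|s-\delta|\le|s|/2$. If $|\mathbf w|<s$ then $\Lambda<2s$ by (2.8), so $0<s-\delta\le s/2$. If $0<s\le|\mathbf w|$ then $0<s-\delta\le|\mathbf w|$. This proves the halving.

In the $L_1$ case, $\partial\|\mathbf f(0)\|$ consists of all vectors in the unit cube with first component $1$. It contains $\partial\|\mathbf r\|$ whenever $r_1>0$. In the maximum norm case $\mathbf f(0)=\mathbf 1$, and $\partial\|\mathbf 1\|$ contains $\partial\|\mathbf r\|$ whenever $\mathbf r>0$. This proves (1.4). ∎

The term $-s\hat{\mathbf w}$ in (2.7) would ordinarily disturb the iteration of $F$. The two blocks $\mathbf u,\mathbf v$ and the representation by differences remove this disturbance exactly.

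**Lemma 2.2.** *Let $0<s\le\frac16$ and $\mathbf u,\mathbf v\ge0$, and write $\omega=(\mathbf u',\mathbf v',\mathbf z')$.*

(i) *If $|\mathbf v|\le|\mathbf u|$ then $\mathbf u'=0$.*

(ii) *If $2K|\mathbf v|\le|\bar{\mathbf u}|$ then $\mathbf u'=0$ and $\overline{\mathbf v'}=\kappa F(\bar{\mathbf u})$.*

*The same holds with the two blocks interchanged.*

*Proof.* The first two blocks of $\Psi$ are nonnegative and do not involve $\mathbf z$. Hence $\mathbf u',\mathbf v'\ge0$ and $|\mathbf u'|+|\mathbf v'|\le|\mathbf u|+|\mathbf v|$, which in case (i) is at most $2|\mathbf u|$. By (2.1),

$$R_i(\bar{\mathbf v}-s\overline{\mathbf v'})\le K(1+2s)|\mathbf u|\le2K(1-2s)|\mathbf u|\le2K\,\Sigma(\mathbf u-s\mathbf u').$$

Thus $\mathbf u'=0$.

The hypothesis of (ii) implies that of (i), so

$$\mathbf v'=\kappa\big(R(\bar{\mathbf u})-2K\,\Sigma(\mathbf v-s\mathbf v')\mathbf 1\big)^+.$$

Since $2K\,\Sigma(\mathbf v-s\mathbf v')\le2K|\mathbf v|\le|\bar{\mathbf u}|\le R_i(\bar{\mathbf u})$, taking the positive part has no effect. The multiple of $\mathbf 1$ cancels in $\overline{\mathbf v'}$. ∎

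## 3. The Order of Convergence and the Orbits of $F$

Along a Gauss-Newton sequence we attach the subscript $k$ to the quantities of Sect. 2, and put $\xi_k=\bar{\mathbf u}_k+\bar{\mathbf v}_k$. If $\delta_k\ge0$ then $\mathbf w_{k+1}=\delta_k\omega_k$. The last block of (2.7) reads

$$z_{j,k+1}=\kappa(\delta_kz_{j-1,k}-s_kz_{j-1,k+1}),\qquad j=1,\dots,N, \tag{3.1}$$

with $z_{0,k}=\varphi(\xi_k)$.

*Definition.* The map $F$ is *quiet* if, for every $\xi$, we have $\varphi(F^k\xi)=0$ for all large $k$. A point $\xi$ is *persistent* if the sequence $\varphi(F^k\xi)$ is bounded and there are a constant $C_1$ and a set $A\subseteq\mathbb N$ such that

$$\varphi(F^k\xi)\ge e^{-C_1k}\ \ (k\in A),\qquad \limsup_k\frac{\#\{j\in A:j<k\}}k\ge1-\frac1{4m+2}.$$

Positive multiples of a persistent point are persistent.

**Theorem 3.1.** *If $F$ is quiet, every Gauss-Newton sequence started in $U$ is second order convergent.*

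*Proof.* If $s_0=0$, the sequence stops after at most one step. Otherwise Theorem 2.1 gives $s_k>0$, $\delta_k\ge0$ and $\mathbf u_k,\mathbf v_k\ge0$ for $k\ge1$. By Lemma 2.2(i), one of $\mathbf u_k,\mathbf v_k$ is zero for each $k\ge2$. Lemma 2.2(ii) then gives

$$\xi_{k+1}=\kappa\delta_kF(\xi_k),\qquad k\ge2 .$$

As $F$ is positively homogeneous and quiet, $z_{0,k}=0$ for large $k$. By (3.1), $\mathbf z_k=0$ for large $k$.

It follows that $\sigma_k=0$ for large $k$. Indeed, either every $\delta_k$ with $k\ge1$ is positive and $\omega_k=\mathbf w_{k+1}/\delta_k$, or some $\delta_k$ is zero and all later $\mathbf w_k$ vanish.

By (2.8), $\Lambda_k<0$ for large $k$. The step is then unique and fast, and

$$|\mathbf x_{k+1}|\le s_k^2+s_k|\mathbf w_k|\le|\mathbf x_k|^2.\qquad∎$$

**Theorem 3.2.** *Let $(s_0,\mathbf w)\in U$ satisfy*

$$|\mathbf w|<s_0,\qquad\mathbf u,\mathbf v\ge0,\qquad2K|\mathbf v|\le|\bar{\mathbf u}|, \tag{3.2}$$

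*with $\bar{\mathbf u}$ persistent. For all but countably many $t\in(0,1]$, the sequence started at $(s_0,t\mathbf w)$ is infinite, has a unique LSP solution at each step, and satisfies (1.5).*

*Proof.* If $|\mathbf w_k|<s_k$, then

$$|\mathbf w_{k+1}|<\tfrac23s_k^2\le\frac{s_k^2}{1+2s_k}\le s_{k+1}.$$

Thus $|\mathbf w_k|<s_k$ and $\Lambda_k<2s_k$ for all $k$. Each step is unique, and is fast or slow, unless $\Lambda_k=0$.

Prescribe which of the first $k$ steps are fast and which are slow. Then $s_k$ is independent of $t$, while $\mathbf w_k,\omega_k,\sigma_k$ are proportional to $t$. So $\Lambda_k$ is a polynomial in $t$ with constant term $-G_s(s_k,0)\ne0$. We discard the roots of these countably many polynomials, and fix any remaining $t$.

Put

$$\lambda_k=\log(1/s_k),\qquad\mu_k=\sum_{j<k}\lambda_j,\qquad\tau_k=\mu_k/\lambda_k,\qquad\pi_k=\prod_{j<k}\delta_j .$$

We claim that

$$\liminf_k\lambda_k^{1/k}\le2^{5/(4m+2)}. \tag{3.3}$$

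This is immediate unless $\lambda_k/k\to\infty$, which we now assume.

*Size of $\sigma_k$.* Let $\xi=t\bar{\mathbf u}$, and let $A$ and $C_1$ belong to this persistent point. By Lemma 2.2, $\xi_k=\kappa^k\pi_kF^k\xi$ for $k\ge1$. Put $\zeta_{j,k}=z_{j,k}/(\kappa^k\pi_k)$. Then $\zeta_{0,k}=\varphi(F^k\xi)$ for $k\ge1$, and (3.1) becomes

$$\zeta_{j,k+1}=\zeta_{j-1,k}-\kappa s_k\zeta_{j-1,k+1}.$$

Induction on $j$ shows that every sequence $\zeta_{j,k}$ is bounded. Consequently, for $k>N$,

$$\sigma_k=\kappa^k\pi_k\,|\zeta_{N,k}-\kappa s_k\zeta_{N,k+1}|=\kappa^k\pi_k\,\big|\varphi(F^{k-N}\xi)+O(s_{k-N})\big| .$$

Now $\pi_k\ge2^{-k}e^{-\mu_k}$, and $s_{k-N}$ decreases faster than any exponential. So there is $C_2$ such that

$$\sigma_k\ge e^{-\mu_k-C_2k}\quad\text{for all large }k\in A+N. \tag{3.4}$$

*Number of fast steps.* Suppose that step $k\in A+N$ is fast. Then $\Lambda_k<0$, and (2.8) gives $\sigma_k<3g(\mathbf x_k)=O(s_k^{2m})$. Comparison with (3.4) yields $\tau_k\ge2m-o(1)$. A fast step has $\lambda_{k+1}\ge2\lambda_k$, so

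$$\tau_{k+1}\le\tfrac12(\tau_k+1)\le\tau_k+1-(m+\tfrac12)+o(1).$$

At every step, fast or slow, $\tau_{k+1}\le\tau_k+1$. Sum these inequalities and use $\tau_k\ge0$. Among the first $k$ steps, at most $2k/(2m+1)+o(k)$ are fast with index in $A+N$.

Along a subsequence of $k$, at most $k/(4m+2)+o(k)$ indices below $k$ lie outside $A+N$. On this subsequence the total number $J_k$ of fast steps among the first $k$ satisfies

$$J_k\le\frac{5k}{4m+2}+o(k).$$

A fast step has $\lambda_{k+1}\le2\lambda_k+1$, and a slow step has $\lambda_{k+1}\le\lambda_k+1$. Hence $\lambda_k\le2^{J_k}(\lambda_0+k)$, which proves (3.3).

Since $|\mathbf x_k|\ge s_k$, (3.3) gives the first part of (1.5). It also shows that there are infinitely many slow steps, for otherwise $\lambda_k^{1/k}\to2$. At each of these, $|\mathbf x_{k+1}|\ge s_k/2\ge|\mathbf x_k|/4$. ∎

## 4. The Complexity of Second Order Convergence

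It remains to choose $F$ so that it is quiet exactly when a certain graph has no infinite path. We use three standard facts.

(a) Every oracle Turing machine can be simulated by a program with finitely many counters. The instructions clear a counter, increment it, test and decrement it, or query the oracle [7, 12].

(b) The trees on $\mathbb N$ with no infinite branch form a complete coanalytic set [10, Theorem 27.1].

(c) For every $\Pi^1_1$ set $S\subseteq\mathbb N$ there is a uniformly recursive sequence of trees $T_i$ such that $i\in S$ if and only if $T_i$ has no infinite branch [15, Chap. 16].

Write $c\in\mathcal C$ as $\sum_{k\ge1}2\gamma_k3^{-k}$, with digits $\gamma_k\in\{0,1\}$. Suppose that the digits consist of $\nu$ ones, a zero, and then a sequence $\alpha$. Let $E_c$ be the set of pairs $(i,j)\in\mathbb N^2$ on which the $\nu$th oracle machine halts with oracle $\alpha$. Put $E_1=\emptyset$. An *infinite path* is a sequence $i_0<i_1<\cdots$ with $(i_k,i_{k+1})\in E_c$ for all $k$.

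**Lemma 4.1.** *There are maps $F_c=P_c-Q_c$, $c\in\mathcal C$, satisfying (2.1) with $d$ and $K$ independent of $c$, whose defining linear forms have coefficients in $\mathbb Q+c\,\mathbb Q$, affine in $c$, and for which the following hold.*

(i) *If $E_c$ has no infinite path, $F_c$ is quiet.*

(ii) *If $E_c$ has an infinite path, $F_c$ has a persistent point.*

(iii) *If $0,1,2,\dots$ is an infinite path, $F_c$ has a nonempty open cone of persistent points.*

*Proof.* We describe a machine with finitely many registers, each holding a number in $[0,1]$. We then extend its transition rule to a piecewise linear map.

*The machine.* A counter with content $i$ is a register holding $2^{-i}$. It is cleared by setting it to $1$ and incremented by halving it. The test instruction takes one branch if the register equals $1$. If the register lies in $[0,\frac12]$, the instruction doubles it and takes the other branch.

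Reading a digit from a register holding $a$ gives $0$ and leaves $3a$ if $a\in[0,\frac13]$. It gives $1$ and leaves $3a-2$ if $a\in[\frac23,1]$. In both kinds of instruction, any other value ends the run.

A given digit of $c$ is obtained by loading $c$ into a register reserved for this purpose and reading the required number of digits. So, by (a) applied to a universal machine, one program halts on $(i,j)$ exactly when $(i,j)\in E_c$.

There are two further registers, $\Gamma$ and $Y$, and a distinguished counter $V$. The main program is as follows.

- **Stage 0.** Set $\Gamma=0$ and all other registers to $1$, in one step.
- **Stage 1.** Clear all counters other than $V$. Transfer the content of $V$, one unit at a time, to another counter. Call this content $i$.
- **Stage 2.** Read digits of $\Gamma$ up to and including the first $0$. If $l$ ones were read, put $j=i+1+l$.
- **Stage 3.** Run the program for $E_c$ on $(i,j)$, keeping a copy of $j$. When it halts, give $V$ the content $j$.
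- **Stage 4.** If $Y\le\frac12$, double $Y$ and repeat Stage 4. If $Y=1$, go to Stage 1.

Put $M=4m+1$. Every step other than Stage 0 and the doubling steps of Stage 4 also multiplies $Y$ by $2^{-M}$. The *signal* of a doubling step of Stage 4 is the value of $Y$ before the step. All other steps have signal $0$.

Consider an infinite run from an arbitrary configuration, and suppose it has infinitely many nonzero signals. A nonzero signal requires $Y>0$, and then Stage 4 is left after finitely many doublings. So the run passes through Stages 1–4 infinitely often. Stage 1 can be completed only if $V=2^{-i}$ for an integer $i\geq0$. After that all counters hold genuine integers, and the successive contents of $V$ form an infinite path. Thus, if there is no infinite path, every run has only finitely many nonzero signals.

Conversely, let $i_0<i_1<\cdots$ be an infinite path. Start at Stage 1 with $V=2^{-i_0}$ and $Y=1$. Let the digits of $\Gamma$ consist of blocks of $i_{k+1}-i_k-1$ ones, each followed by a zero. The run is infinite and follows the path. After $k$ steps $Y\ge2^{-Mk}$. Whenever Stage 4 is about to be left, $Y=1$, so the doubling steps so far are exactly $M$ times as numerous as the other steps. Hence the signals are bounded, and are at least $2^{-Mk}$ on a set of times $k$ of upper density at least $1-1/(4m+2)$. If the path is $0,1,2,\dots$, the same holds for every run starting at Stage 0.

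*The map.* Represent instruction number $q$ by letting an extra coordinate lie in $[2q,2q+1]$. A jump to that instruction sets the coordinate to $2q$. The configurations $\theta$ from which a step is possible then form finitely many disjoint compact boxes

$$D_j=\prod_i[a_{ji},b_{ji}]$$

with rational vertices, one for each branch of each instruction. On $D_j$ the step is a map $T_j(\theta,c)$, affine in $(\theta,c)$ with rational coefficients. Let $D_1$ be the box of the doubling step of Stage 4. The box of Stage 0 has nonempty interior.

Choose an integer $H$ larger than every coordinate of every configuration. Take it also larger than the reciprocal of the maximum norm distance between any two boxes. For $\xi=(\eta,\theta,\epsilon,\varphi)$ put

$$d_j=\max_i\max\{0,\ a_{ji}\eta-\theta_i,\ \theta_i-b_{ji}\eta\},\qquad B_j=H(\eta-Hd_j)^+ .$$

Let $\tilde T_j$ be the linear function of $(\eta,\theta,c\eta)$ which equals $\eta T_j(\theta/\eta,c)$ for $\eta>0$. Write $[a]_B=\max(-B,\min(a,B))$, applied componentwise. Define $F_c(\xi)=(\eta',\theta',\epsilon',\varphi')$ by

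$$\eta'=\eta,\qquad\theta'=\sum_j[\tilde T_j]_{B_j},\qquad\epsilon'=2\epsilon^++\min_jd_j,\qquad\varphi'=[\theta_Y]_{(B_1-\epsilon^+)^+}, \tag{4.1}$$

where $\theta_Y$ is the coordinate of $\theta$ belonging to $Y$.

If $\eta\le0$, every $B_j$ is zero, and $\varphi$ vanishes from the first step on. Now let $\eta>0$.

If $\epsilon\le0$ and $\theta/\eta\in D_j$, then $B_j=H\eta$ and the other $B_i$ vanish. In this case $\epsilon'=0$, $\theta'/\eta$ is the next configuration, and $\varphi'/\eta$ is the signal.

If instead $\epsilon>0$ or $\theta/\eta$ lies in no box, then $\epsilon'>0$. From then on $\epsilon$ at least doubles at each step. Once it exceeds $H\eta$, all later values of $\varphi$ are zero.

So an orbit with infinitely many nonzero values of $\varphi$ represents an infinite run with infinitely many nonzero signals. This proves (i). The runs constructed above give (ii). For (iii), take the cone on which $\eta>0$, $\epsilon<0$, and $\theta/\eta$ is interior to the box of Stage 0.

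Finally, (4.1) is built from rational linear forms in $(\xi,c\eta)$ by linear combinations, maxima and minima. Differences of maxima of linear forms are closed under these operations, by the identity

$$\max(P-Q,\,P'-Q')=\max(P+Q',\,P'+Q)-(Q+Q').$$

Thus $F_c=P_c-Q_c$ in the required form. Adding the same large integer multiple of $|\xi|$ to every component of $P_c$ and $Q_c$ gives (2.1), uniformly in $c$. ∎

*Proof of Theorem 1.1.* Apply Sect. 2 to $F_c$, with $\kappa$ independent of $c$. The estimates there are then uniform in $c$, so one neighbourhood $U$ serves for the whole family. By (2.4) and (2.5), $\mathbf f_c$ is affine in $c$ and has degree at most $2m+1$. Part (i) follows from Theorem 2.1 and the observations after (2.5).

If $E_c$ has no infinite path, Lemma 4.1 and Theorem 3.1 give (A). If it has one, let $\xi$ be a persistent point. Choose $\mathbf u\ge0$ such that $\bar{\mathbf u}$ is a small positive multiple of $\xi$, and put $\mathbf v=0$, $\mathbf z=0$. Then (3.2) can be satisfied with $s_0$ arbitrarily small, and Theorem 3.2 gives (B). The two cases are exclusive by (1.5). This proves (ii), and shows that

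$$\text{(A) holds if and only if }E_c\text{ has no infinite path.} \tag{4.2}$$

For (iii), number the finite sequences of integers recursively, so that a proper extension always has a larger number. The parent–child relation of a tree then has an infinite path exactly when the tree has an infinite branch.

Fix an oracle machine which halts on $(i,j)$ exactly when the oracle digit with index coding $(i,j)$ is $1$. Using the parent–child relation as oracle gives a continuous map from trees to $\mathcal C$. By (b) and (4.2), the complete coanalytic set of trees with no infinite branch is a continuous preimage of the set in (iii).

For $c=1-3^{-\nu}$ the oracle is zero, and $E_c$ is the $\nu$th recursively enumerable relation. So (c) reduces every $\Pi^1_1$ set to the set of integers in (iii). The matching upper bounds follow from Theorem 4.1 below.

For (iv), compute $\nu$ such that, for $c=1-3^{-\nu}$, the relation $E_c$ consists of the pairs $(i,i+1)$ for which the given machine has not halted within $i$ steps. If the machine halts, $E_c$ is finite and (A) holds.

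Otherwise Lemma 4.1(iii) applies. Consider the points of $U$ which satisfy (3.2) strictly and have $\bar{\mathbf u}$ in the cone of that lemma. They form an open set meeting every neighbourhood of $0$. Those whose sequence meets $\Lambda_k=0$ for some $k$ form a countable union of semialgebraic sets. By the proof of Theorem 3.2, this union meets each segment $\{(s_0,t\mathbf w):0<t\le1\}$ in a countable set, so it has measure zero. All the remaining points are starting points as in (B). ∎

**Theorem 4.1.** *Fix $p$, $n$, a bound on the degree, and a polyhedral norm defined by rational inequalities.*

(i) *The locally second order polynomial problems form a coanalytic set, and those with rational coefficients form a $\Pi^1_1$ set.*

(ii) *The problems for which there are $C,\rho>0$ with*

$$|\mathbf x|\le C|\mathbf y|^2\quad\text{whenever }0<|\mathbf y|<\rho,\ \mathbf x\in X(\mathbf y), \tag{4.3}$$

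*form a semialgebraic set. For rational coefficients, membership is decidable.*

*Proof.* The statement $\mathbf x\in X(\mathbf y)$ is a first order formula over the real field in $\mathbf x$, $\mathbf y$ and the coefficients. So is the property in (ii), and Tarski's theorem [17] proves (ii).

Similarly, the inequality in (1.3), for fixed $k$ and integer $C$, is a semialgebraic condition on $\mathbf x_k$ and the coefficients. Hence both "is a Gauss-Newton sequence" and "is second order convergent" are arithmetical, and in particular Borel, conditions on a sequence and the coefficients.

Being locally second order is obtained from these by a universal quantifier over sequences, followed by an existential quantifier over a rational radius. The coanalytic and $\Pi^1_1$ classes are closed under both operations [10, 15]. ∎

*Remark.* (i) In case (A), the proof of Theorem 3.1 gives (1.3) with $C=1$. Only the index $k_0$ depends on the sequence. The difference between the two parts of Theorem 4.1 therefore comes from not knowing when second order convergence begins.

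(ii) A linear isometry does not change the iterates. Parts (ii)–(iv) of Theorem 1.1 thus carry over to any norm containing an isometric copy of a sufficiently large $L_1$ or maximum norm space. Examples are the spectral and nuclear norms on sufficiently large matrices, through their diagonals.

## 5. Conclusion

The criterion of Jittorntrum and Osborne rests on a bounded inverse hypothesis. In the $L_1$ and maximum norms that hypothesis cannot be removed at the price of a more elaborate Borel condition. This is so even when the Jacobian has full rank, the minimum is unique with quadratic growth, their inclusion holds, and every nearby sequence converges at least linearly. For cubic problems of a fixed size, being locally second order is exactly as complicated as the absence of an infinite branch in a tree.

A workable characterisation must therefore restrict the problems, as in [9], or ask for a stronger property, such as the uniform estimate (4.3). We have not determined whether quadratic polynomials suffice for Theorem 1.1, or whether the $R$-order in (1.5) can be reduced to exactly one at a fixed degree.
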